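# CRITICAL SHIFTS AND AN INVERSE PROBLEM FOR THE GENERALIZED EIGENVALUE RESIDUAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For real symmetric matrices $A$ and $B$, with $B>0$, Hüper and Helmke proposed to minimize $\|(A-\lambda B)x\|^2$ over unit vectors $x$ and real shifts $\lambda$. We ask which configurations of critical points this function can have and what they determine. Generically there are $2n^2$ critical points, and their shifts, sorted by Morse index, form a strict Gelfand–Tsetlin pattern. Every strict pattern occurs, with any $B$ whose eigenvalues are sufficiently graded. Some patterns force an exponentially large condition number of $B$. For every pair, the pattern and the eigenvalues of $B$ determine the spectrum of $A-\lambda B$ for all $\lambda$.

## 1. INTRODUCTION

This paper studies an inverse problem for the cost function

$$f:S^{n-1}\times\mathbb R\to\mathbb R,\qquad f(x,\lambda)=\|(A-\lambda B)x\|^2$$

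of [1]. Theorem 2.1 of [1] asserts that all critical points of $f$ are global minima. This is incorrect, because an eigenvector of $(A-\lambda B)^2$ need not be an eigenvector of $A-\lambda B$. For $A=\operatorname{diag}(1,-1)$ and $B=I$, the point $x=(1,1)'/\sqrt2$, $\lambda=0$ is critical with value 1.

For $B=I$ such saddle points are known. They are the bisectors of pairs of eigenvectors familiar from Rayleigh quotient iteration, cf. [2]. Shen [3] has classified the critical points of the Rayleigh residual of a normal matrix and shown, for every complex matrix, that its local minima on complex projective space are global, cf. also [4]. In the symmetric case the shifts of the saddle points are midpoints of pairs of eigenvalues, so they carry no new information.

For general $B>0$ the situation is the opposite. The critical shifts interlace (Section 2), and any strictly interlacing values can be prescribed if $B$ is sufficiently graded (Section 3). Our main result is that these shifts, together with the eigenvalues of $B$, determine the *spectral polynomial*

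$$p(\lambda,\mu)=\det(A-\lambda B-\mu I),$$

without any genericity assumption (Section 4). They therefore determine $f$ up to an orthogonal change of $x$ depending on $\lambda$. No critical value and no vector $x$ is needed.

Gelfand–Tsetlin patterns usually record the eigenvalues of nested principal submatrices. For the corresponding inverse problems, cf. [5] and [6]. Our pattern involves no choice of basis, and the classical one is a limiting case. The idea of reaching principal submatrices through a graded diagonal matrix goes back to Vinberg [7]. A related degeneration connects determinantal curves with hives, cf. Speyer [8]. I have not found the realization or the uniqueness theorem in the literature.

## 2. CRITICAL POINTS OF THE COST FUNCTION

Throughout, $n\ge2$, and a *pair* consists of real $n\times n$ matrices $A=A'$ and $B=B'>0$. Let

$$\mu_1(\lambda)\le\dots\le\mu_n(\lambda)$$

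be the eigenvalues of $M(\lambda)=A-\lambda B$. By Weyl's inequalities each $\mu_i$ is continuous and decreases strictly from $+\infty$ to $-\infty$. Hence $\mu_i+\mu_j$ has a unique zero $\lambda_{ij}=\lambda_{ji}$, which depends continuously on $(A,B)$, and

$$\operatorname{sign}\big(\mu_i(\lambda)+\mu_j(\lambda)\big)=\operatorname{sign}(\lambda_{ij}-\lambda).\tag{1}$$

The numbers $\lambda_i:=\lambda_{ii}$ are the generalized eigenvalues in increasing order. We call $(\lambda_{ij})_{i\le j}$ the *pattern of* $(A,B)$.

A real array $(\tau_{ij})_{1\le i\le j\le n}$ is a *Gelfand–Tsetlin pattern* if

$$\tau_{i,j-1}\le\tau_{ij}\le\tau_{i+1,j}\qquad(i<j).\tag{2}$$

It is *strict* if all these inequalities are strict. Row $d$ consists of the entries with $j-i=d$, so (2) says that consecutive rows interlace.

The following result replaces Theorem 2.1 of [1].

**Theorem 2.1** *Let $(A,B)$ be a pair.*

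(a) *The shifts of the critical points of $f$ are exactly the $\lambda_{ij}$. Every local minimum of $f$ is a global one, with value 0.*

(b) *The $\lambda_{ij}$ form a Gelfand–Tsetlin pattern. It is strict if and only if all critical points are nondegenerate.*

(c) *In the strict case there are $2n^2$ critical points: two minima with shift $\lambda_i$ for each $i$, and four saddle points with shift $\lambda_{ij}$ and Morse index $j-i$ for each $i<j$.*

(d) *For fixed $B$, the pattern is strict for all $A$ outside a proper algebraic subset.*

**Proof.** Write $M=M(\lambda)$ and $f(x,\lambda)=\sigma^2$ with $\sigma\ge0$. The point $(x,\lambda)$ is critical if and only if

$$M^2x=\sigma^2x,\qquad x'MBx=0.$$

For $\sigma=0$ this means $Mx=0$. For $\sigma>0$ the first equation means

$$x=u+v,\qquad Mu=-\sigma u,\qquad Mv=\sigma v,$$

and the second becomes $u'Bu=v'Bv$. Thus $u$ and $v$ are both nonzero, and $\lambda=\lambda_{ij}$ for some $i<j$. Conversely, eigenvectors for $-\sigma$ and $\sigma$ can always be scaled to give a critical point. If both eigenvalues are simple, the only freedom lies in the signs of $u$ and $v$.

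At a critical point, half the Hessian on the tangent space $\{(\xi,t):\xi\perp x\}$ is

$$\begin{aligned}H(\xi,t)&=\|M\xi-tBx\|^2-2t\,x'MB\xi-\sigma^2\|\xi\|^2\\&=\xi'(M^2-\sigma^2I)\xi+t\big(t\|Bx\|^2-2\xi'g\big),\end{aligned}$$

where $g=(MB+BM)x$.

If $\sigma=0$, then $H=\|M\xi-tBx\|^2$. Multiplying $M\xi=tBx$ by $x'$ gives $t=0$. Hence $H$ has nullity $\dim\ker M-1$.

If $\sigma>0$, put $W=\ker(M^2-\sigma^2I)$. We have $x'g=0$ and $v'g=2\sigma v'Bv\ne0$, so $g$ is not orthogonal to $W\cap x^\perp$. Let $\xi_0$ be the component of $\xi$ in $W^\perp$, and put $s=t\|Bx\|^2-2\xi'g$. Then $(\xi,t)\mapsto(\xi_0,t,s)$ maps the tangent space onto $W^\perp\times\mathbb R^2$, and

$$H=\xi_0'(M^2-\sigma^2I)\xi_0+ts.$$

Thus $H$ has nullity $\dim W-2$ and index

$$1+\#\{k:|\mu_k(\lambda)|<\sigma\}.$$

The index is positive, which completes (a). It equals $j-i$ when $\mu_i=-\sigma$ and $\mu_j=\sigma$ are simple.

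By (1), $\lambda_{ij}\le\lambda_{i,j+1}$ for all $i$ and all $j<n$. Equality holds exactly when $\mu_j=\mu_{j+1}$ at one, and hence both, of these shifts. By symmetry of the array, these are the inequalities (2). Strictness therefore means that $\mu_j(\lambda_{ij})$ is a simple eigenvalue for all $i,j$. The nullity formulas now give (b) and (c).

For (d), consider the map $X\mapsto M(\lambda)X+XM(\lambda)$ on symmetric matrices. Its eigenvalues are $\mu_i+\mu_j$, $i\le j$, and it is itself a symmetric definite pencil in $\lambda$. Its determinant is thus a real-rooted polynomial of degree $n(n+1)/2$ whose set of roots is $\{\lambda_{ij}\}$. The discriminant is a polynomial in $A$. It is not identically zero, because for simultaneously diagonal $A$ and $B$ the roots are the distinct linear forms $(a_{ii}+a_{jj})/(b_{ii}+b_{jj})$ in $A$. Where it does not vanish, all $\lambda_{ij}$, $i\le j$, are distinct. $\square$

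In the strict case, row $d$ of the pattern is simply the increasing list of the shifts of the critical points of index $d$.

## 3. PRESCRIBING THE CRITICAL SHIFTS

For a strict pattern $\tau$, let $w=\tau_{nn}-\tau_{11}$, and let $\gamma>0$ be the smallest gap in the inequalities (2). Let $\beta_1\ge\dots\ge\beta_n$ denote the eigenvalues of $B$.

**Theorem 3.1** *Let $\tau$ be a strict Gelfand–Tsetlin pattern, and let $B>0$ satisfy*

$$\beta_k/\beta_{k+1}\ge(1+w/\gamma)^2,\qquad k=1,\dots,n-1.\tag{3}$$

*Then there is a symmetric $A$ such that $(A,B)$ has pattern $\tau$.*

**Proof.** We may assume $B=\operatorname{diag}(\beta_1,\dots,\beta_n)$. Adding a multiple of $B$ to $A$ translates the pattern, so we may also assume $\tau_{nn}=-\tau_{11}=\rho$, where $\rho=w/2$. Define $\varepsilon>0$ by

$$\rho^2/\varepsilon^2+2\rho/\varepsilon=(1+w/\gamma)^2.$$

Then $\rho/\varepsilon>w/\gamma$, that is, $\varepsilon<\gamma/2$.

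*Step 1: comparison with principal submatrices.* Let $C$ be symmetric with spectral norm at most $\rho$, and put $A=B^{1/2}CB^{1/2}$. Write $C_k$ for the leading principal submatrix of order $k$, and $e_i(X)$ for the $i$-th smallest eigenvalue of $X$. Clearly $\lambda_{ii}=e_i(C)$. We claim that

$$|\lambda_{ij}-e_i(C_k)|\le\varepsilon,\qquad i<j,\quad k=n-j+i.\tag{4}$$

Put $D=B^{-1}$ and $s=\varepsilon\beta_k$. By Sylvester's law of inertia, $\mu_i(\lambda)+s$ has the sign of $e_i(C+sD)-\lambda$, and $\mu_j(\lambda)-s$ has the sign of $e_j(C-sD)-\lambda$. Hence $\lambda_{ij}$ lies between $e_i(C+sD)$ and $e_j(C-sD)$.

Since $sD_k\le\varepsilon I$, Cauchy interlacing gives

$$e_i(C+sD)\le e_i(C_k)+\varepsilon.$$

For the opposite bound, split $y=(y_1,y_2)$ with $y_1\in\mathbb R^k$. By (3), $s/\beta_{k+1}\ge2\rho+\rho^2/\varepsilon$. Therefore

$$\begin{aligned}y'(C+sD)y&\ge y_1'C_ky_1-2\rho\|y_1\|\|y_2\|+(\rho+\rho^2/\varepsilon)\|y_2\|^2\\&\ge y_1'(C_k-\varepsilon I)y_1+\rho\|y_2\|^2.\end{aligned}$$

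As $C_k\le\rho I$ and $i\le k$, this gives $e_i(C+sD)\ge e_i(C_k)-\varepsilon$.

The same two bounds, applied to $-C$ and the index $k+1-i$, give $|e_j(C-sD)-e_i(C_k)|\le\varepsilon$. This proves (4).

*Step 2: a continuous choice of $C$.* For every strict pattern $\theta$ there is a symmetric matrix $C(\theta)$, continuous in $\theta$, with

$$e_i\big(C(\theta)_{n-j+i}\big)=\theta_{ij}.$$

We recall the classical bordering construction, cf. [5], starting from $C_1=(\theta_{1n})$. Suppose that $C_k=Q_k\operatorname{diag}(a)Q_k'$ has been constructed, with $Q_k$ orthogonal and continuous in $\theta$. Let the next row be $b_1,\dots,b_{k+1}$, so that $b_l<a_l<b_{l+1}$. Put

$$c=\sum_m b_m-\sum_l a_l,\qquad z_l=\left(-\frac{\prod_m(a_l-b_m)}{\prod_{m\ne l}(a_l-a_m)}\right)^{1/2}.$$

The radicands are positive by interlacing. Partial fractions give

$$\frac{\prod_m(t-b_m)}{\prod_l(t-a_l)}=t-c-\sum_l\frac{z_l^2}{t-a_l},$$

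so that

$$C_{k+1}=\begin{pmatrix}C_k&Q_kz\\z'Q_k'&c\end{pmatrix}$$

has eigenvalues $b_m$. Its eigenvectors are

$$\begin{pmatrix}Q_k(b_mI-\operatorname{diag}(a))^{-1}z\\1\end{pmatrix}.$$

Normalizing them gives a continuous $Q_{k+1}$.

*Step 3: a fixed point.* Consider the cube of arrays $\theta$ with $\theta_{ii}=\tau_{ii}$ and $|\theta_{ij}-\tau_{ij}|\le\varepsilon$ for $i<j$. Each is a strict pattern, since $\varepsilon<\gamma/2$, and $\|C(\theta)\|=\rho$. Let $F(\theta)$ be the pattern of $(B^{1/2}C(\theta)B^{1/2},B)$. By (4), the continuous map

$$\theta\mapsto\tau+\theta-F(\theta)$$

sends the cube into itself. Brouwer's theorem gives a fixed point, and there $F(\theta)=\tau$. $\square$

The theorem realizes $\tau$ with condition number $\kappa(B)=\beta_1/\beta_n=(1+w/\gamma)^{2(n-1)}$. The next result shows that growth of this kind cannot be avoided.

**Theorem 3.2** *If the pattern of a pair satisfies $\lambda_i<\lambda_{in}<\lambda_{i+1}$ for all $i<n$, then*

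$$\kappa(B)\ge\prod_{i=1}^{n-1}\frac{\lambda_{i+1}-\lambda_{in}}{\lambda_{in}-\lambda_i}.$$

**Proof.** Let $v_1,\dots,v_n$ be $B$-orthonormal generalized eigenvectors, so that

$$M(\lambda)^{-1}=\sum_k\frac{v_kv_k'}{\lambda_k-\lambda}.\tag{5}$$

Put $V_i=\operatorname{span}(v_i,\dots,v_n)$ and $V_{n+1}=\{0\}$. Let $g_i$ be the squared Euclidean distance from $v_i$ to $V_{i+1}$.

Fix $i<n$, and set $\lambda=\lambda_{in}$ and $\sigma=\mu_n(\lambda)=-\mu_i(\lambda)$. The matrix $M=M(\lambda)$ is invertible and has exactly $i$ negative eigenvalues. Hence

$$e_1(M^{-1})=-1/\sigma,\qquad e_{i+1}(M^{-1})=1/\sigma.$$

Testing (5) on a unit vector in $V_i\cap V_{i+1}^\perp$ gives

$$-1/\sigma\le-g_i/(\lambda-\lambda_i).$$

On the $(i+1)$-dimensional space $V_{i+2}^\perp$, every unit vector $y$ satisfies

$$y'M^{-1}y\le\frac{(y'v_{i+1})^2}{\lambda_{i+1}-\lambda}\le\frac{g_{i+1}}{\lambda_{i+1}-\lambda}.$$

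By the Courant–Fischer theorem, $1/\sigma$ has the same upper bound. Thus

$$\frac{g_{i+1}}{g_i}\ge\frac{\lambda_{i+1}-\lambda_{in}}{\lambda_{in}-\lambda_i}.$$

Finally, $B$-orthonormality gives $g_n\le1/\beta_n$ and $g_1\ge1/\beta_1$. Multiplying over $i$ completes the proof. $\square$

For example, take $\tau_{ij}=Li+(j-i)$ with an integer $L\ge n^2$. Here $\gamma=1$ and $1+w/\gamma\le L^{3/2}$. Every pair with this pattern has

$$\kappa(B)\ge\binom{L-1}{n-1}\ge L^{(n-1)/2}\ge(1+w/\gamma)^{(n-1)/3}.$$

The exponent $2(n-1)$ above is therefore optimal up to a constant factor.

## 4. UNIQUENESS

We now compare two pairs. Objects belonging to the second carry a tilde. For positive definite $X,Y$ of order $n$, put

$$\Delta(X,Y)=\int_0^\infty\big(\operatorname{tr}e^{-tX^{-1}}-\operatorname{tr}e^{-tY^{-1}}\big)^2\,\frac{dt}{t^2}.$$

This is finite. By linear independence of exponentials, it vanishes exactly when $X$ and $Y$ have the same eigenvalues. Eigenvalues are always counted with multiplicity.

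**Theorem 4.1** *Let $(A,B)$ and $(\tilde A,\tilde B)$ have the same pattern, strict or not.*

(a) *For every $\lambda<\lambda_1$,*

$$\frac{\Delta(B,\tilde B)}{\lambda_n-\lambda}\le\Delta\big(M(\lambda),\tilde M(\lambda)\big)\le\frac{\Delta(B,\tilde B)}{\lambda_1-\lambda}.$$

(b) *The following are equivalent:*

1. *$B$ and $\tilde B$ have the same eigenvalues.*
2. *$M(\lambda_0)$ and $\tilde M(\lambda_0)$ have the same eigenvalues for some real $\lambda_0\notin[\lambda_1,\lambda_n]$.*
3. *The spectral polynomials $p$ and $\tilde p$ coincide.*

(c) *If these conditions hold, there is a real analytic map $Q:\mathbb R\to O(n)$ with*

$$\tilde f(Q(\lambda)x,\lambda)=f(x,\lambda)\quad\text{for all }(x,\lambda).$$

The proof extends $\Delta(M(\lambda),\tilde M(\lambda))$ to complex shifts. Equality of the patterns will force the extension to be the Cauchy transform of a nonnegative measure.

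Let $K(z)=z\log z$ on the closed upper half-plane, with $\arg z\in[0,\pi]$ and $K(0)=0$. For matrices $X,Y$ with eigenvalues $x_k,y_k$ in this half-plane, define

$$E(X,Y)=\sum_{k,l=1}^n\big[K(x_k+x_l)+K(y_k+y_l)-K(x_k+y_l)-K(y_k+x_l)\big].$$

This function is continuous on its domain, which is closed. It does not depend on the numbering of either spectrum, and it vanishes if the spectra agree.

**Lemma 4.2**

(a) *$E(cX,cY)=cE(X,Y)$ for $c>0$. If $X,Y$ are positive semidefinite, the same holds for all $c\ne0$ with $\operatorname{Im}c\ge0$.*

(b) *If $X,Y$ are positive semidefinite, then*

$$E(X,Y)=\int_0^\infty\big(\operatorname{tr}e^{-tX}-\operatorname{tr}e^{-tY}\big)^2\,\frac{dt}{t^2}\ge0.$$

(c) *If the eigenvalues are real and can be numbered so that $(x_k+x_l)(y_k+y_l)\ge0$ for all $k,l$, then $\operatorname{Im}E(X,Y)\ge0$.*

**Proof.** Write $E=\sum_r c_rK(s_r)$ with $c_r=\pm1$. Then $\sum c_r=0$ and $\sum c_rs_r=0$. In both cases of (a) we have $K(cs_r)=cK(s_r)+s_rK(c)$, and the last terms cancel in the sum.

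In (b), the square in the integrand is $G(t)=\sum c_re^{-ts_r}$, with $G(0)=G'(0)=0$. Integration by parts and Frullani's formula give

$$\int_0^\infty\frac{G(t)}{t^2}\,dt=\sum_{s_r>0}c_rs_r\int_0^\infty\frac{e^{-t}-e^{-ts_r}}{t}\,dt=\sum_rc_rK(s_r).$$

For real $s$ we have $\operatorname{Im}K(s)=\frac\pi2(s-|s|)$. In (c), therefore,

$$\operatorname{Im}E=\frac\pi2\sum_{k,l}\big[|x_k+y_l|+|y_k+x_l|-|x_k+x_l|-|y_k+y_l|\big].$$

By the sign assumption,

$$|x_k+x_l|+|y_k+y_l|=|(x_k+y_l)+(y_k+x_l)|.$$

Each bracket is thus nonnegative by the triangle inequality. $\square$

**Proof of Theorem 4.1.** Let $S=\{\lambda_1,\dots,\lambda_n\}$. If $\operatorname{Im}z>0$, then $\operatorname{Im}(v^*M(z)v)<0$ for every $v\ne0$. The eigenvalues of $M(z)^{-1}$ then lie in the open upper half-plane, as do those of $\tilde M(z)^{-1}$. Hence

$$\Phi(z)=E\big(M(z)^{-1},\tilde M(z)^{-1}\big)$$

is defined and continuous for $\operatorname{Im}z\ge0$, $z\notin S$. It is holomorphic for $\operatorname{Im}z>0$, by the holomorphic functional calculus and the identity

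$$\sum_{k,l}K(x_k+y_l)=\operatorname{tr}K(X\otimes I+I\otimes Y).$$

*Step 1: real shifts.* For real $\lambda\notin S$, put $x_k=1/\mu_k(\lambda)$ and $y_k=1/\tilde\mu_k(\lambda)$. By (1), the number

$$x_k+x_l=\frac{\mu_k+\mu_l}{\mu_k\mu_l}$$

has the sign of $(\lambda_{kl}-\lambda)(\lambda_k-\lambda)(\lambda_l-\lambda)$. Since the patterns agree, $y_k+y_l$ has the same sign. Lemma 4.2(c) gives

$$\operatorname{Im}\Phi(\lambda)\ge0.$$

Outside $[\lambda_1,\lambda_n]$ both matrices are definite, with the same sign. There $\Phi$ is real, by Lemma 4.2(a) and (b). In particular,

$$\Phi(\lambda)=\Delta\big(M(\lambda),\tilde M(\lambda)\big),\qquad\lambda<\lambda_1.\tag{6}$$

*Step 2: singularities.* For $\alpha\in S$, put $P_\alpha=\sum_{\lambda_k=\alpha}v_kv_k'\ge0$, with $v_k$ as in (5). As $z\to\alpha$ in the closed upper half-plane,

$$|\alpha-z|\,M(z)^{-1}=\omega P_\alpha+O(|\alpha-z|),\qquad\omega=\frac{|\alpha-z|}{\alpha-z}.$$

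Here $|\omega|=1$ and $\operatorname{Im}\omega\ge0$. The function $E$ is uniformly continuous on bounded parts of its domain. Lemma 4.2(a) therefore gives

$$|\alpha-z|\,\Phi(z)=\omega E(P_\alpha,\tilde P_\alpha)+o(1).$$

Thus, uniformly in the direction of approach,

$$(\alpha-z)\Phi(z)\to m_\alpha:=E(P_\alpha,\tilde P_\alpha)\ge0.$$

As $z\to\infty$ we have $|z|M(z)^{-1}=-(|z|/z)B^{-1}+O(1/|z|)$. The same argument gives

$$-z\Phi(z)\to E(B^{-1},\tilde B^{-1})=\Delta(B,\tilde B).$$

*Step 3: integral representation.* Define a nonnegative measure on $[\lambda_1,\lambda_n]$ by

$$d\nu(t)=\frac1\pi\operatorname{Im}\Phi(t)\,dt+\sum_{\alpha\in S}m_\alpha\delta_\alpha.$$

Integrate $\Phi$ around the upper half-disc of radius $1/r$, with half-discs of radius $r$ about the points of $S$ removed. Let $I_r$ be the part of this contour on the real axis. By Cauchy's theorem and Step 2, as $r\to0$,

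$$\int_{I_r}\Phi(t)\,dt+\mathrm i\pi\sum_\alpha m_\alpha-\mathrm i\pi\Delta(B,\tilde B)=o(1).$$

Taking imaginary parts and using monotone convergence, we obtain

$$\nu(\mathbb R)=\Delta(B,\tilde B).\tag{7}$$

Now fix $z$ with $\operatorname{Im}z>0$. Integrating $\Phi(\zeta)/(\zeta-z)$ and $\Phi(\zeta)/(\zeta-\bar z)$ over the same contour gives

$$\begin{aligned}2\pi\mathrm i\,\Phi(z)&=\int_{I_r}\frac{\Phi(t)}{t-z}\,dt+\mathrm i\pi\sum_\alpha\frac{m_\alpha}{\alpha-z}+o(1),\\0&=\int_{I_r}\frac{\Phi(t)}{t-\bar z}\,dt+\mathrm i\pi\sum_\alpha\frac{m_\alpha}{\alpha-\bar z}+o(1).\end{aligned}$$

Subtract the complex conjugate of the second equation from the first and let $r\to0$. The result is the Herglotz representation

$$\Phi(z)=\int\frac{d\nu(t)}{t-z}.\tag{8}$$

By continuity it also holds for real $z\notin[\lambda_1,\lambda_n]$.

*Step 4: conclusion.* Part (a) follows from (6), (7) and (8).

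If condition 1 holds, then (a) shows that $M(\lambda)$ and $\tilde M(\lambda)$ have the same eigenvalues for all $\lambda<\lambda_1$. The polynomials $p$ and $\tilde p$ then agree on an open set, which gives condition 3. Condition 3 implies condition 2. Under condition 2 we have $\Phi(\lambda_0)=0$. Since $t-\lambda_0$ has constant sign on $[\lambda_1,\lambda_n]$, (8) forces $\nu=0$, and (7) gives condition 1.

For (c) we use Rellich's theorem: a real analytic family of real symmetric matrices on $\mathbb R$ has real analytic eigenvalues and a real analytic orthogonal matrix of eigenvectors, cf. [9]. Let $U(\lambda)$ and $\tilde U(\lambda)$ be such matrices for $M$ and $\tilde M$. For each $\lambda$ the two lists of eigenvalues agree up to a permutation. Some permutation works for uncountably many $\lambda$, hence for all $\lambda$ by analyticity. After reordering columns, $Q=\tilde UU'$ satisfies $\tilde M=QMQ'$. $\square$

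Existence and uniqueness combine as follows.

**Corollary 4.3** *The map*

$$p\mapsto\big((\lambda_{ij})_{i\le j},\ \beta_1,\dots,\beta_n\big)\in\mathbb R^{n(n+3)/2}$$

*is injective on the set of spectral polynomials of pairs. Its image contains every $(\tau,\beta)$ with $\tau$ strict and $\beta$ positive satisfying (3).*

**Proof.** The polynomial $p$ determines the $\mu_i$, and hence the pattern. Its homogeneous part of degree $n$ determines the $\beta_k$. Now apply Theorems 4.1 and 3.1. $\square$

## 5. DISCUSSION

The image in Corollary 4.3 has interior points, so none of the $n(n+3)/2$ numbers can be omitted. The Morse indices are needed as well. For $n=3$, take

$$\lambda_1=0,\quad\lambda_{12}=1,\quad\lambda_{23}=4,\quad\lambda_3=5,\qquad(\lambda_2,\lambda_{13})=(2,3)\ \text{or}\ (3,2).$$

Both patterns are strict and occur with the same $B$. They have the same set of critical shifts but different generalized eigenvalues.

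Geometrically, the $\lambda_{ij}$ are the abscissas of the points where the real curve $p(\lambda,\mu)=0$ meets its mirror image $p(\lambda,-\mu)=0$. The corollary gives global coordinates on this family of hyperbolic plane curves. For Harnack curves, global coordinates of a different kind were found by Kenyon and Okounkov [10].

The remaining ambiguity in the matrices is the classical one. If the projective spectral curve is smooth, it has exactly $2^{(n-1)(n-2)/2}$ equivalence classes of real definite symmetric determinantal representations [11, Theorem 4.2].

We have not described the exact set of patterns available for one fixed $B$, nor which non-strict patterns occur. The best constant in the exponent of the condition number bound also remains open.
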